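# Asymptotically Optimal Coupling of Per-Attribute Mechanisms: Rényi Privacy as Discounted Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curator who publishes one noisy statistic for each of $k$ attributes usually draws the noises independently. For randomized response on one record, Yamamoto and Shibuya showed that another joint distribution with the same marginals, that is, a coupling, can be much more private. We study the best coupling for datasets of $n$ records. Each attribute takes boundedly many values, and attribute $i$ is released by an arbitrary $\epsilon_i$-differentially private mechanism applied to its histogram. Let $s^2=\sum_i\epsilon_i^2$. We prove that a discounted average of conditional mutual informations, computed one attribute at a time, is a lower bound on the order-$\alpha$ Rényi privacy level of every coupling. For $\alpha\ge2$ it is attained up to $o(\alpha s^2)$ whenever $\alpha^2s^2\gg\ln(10nk/\min\{1,s\})$. For sufficiently small $\delta$, a second formula gives the asymptotically best $(\epsilon,\delta)$-guarantee among couplings that are statistically close to independent perturbation. For integer $\alpha\ge 2$ the first formula is at most $\frac18(2\alpha-1)(1-1/\alpha)^{\alpha-1}s^2$, compared with the bound $\alpha s^2/2$ for independent noise, and this constant is optimal. The constructions are not computationally efficient.

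**Index Terms:** differential privacy, Rényi divergence, composition, coupling, optimal stopping

## I. Introduction

Medical and genomic datasets are often shared attribute by attribute, for example as one perturbed contingency table per genetic marker. The accuracy of each released statistic depends only on its own distribution. The privacy of a participant depends on the joint distribution of all of them. The curator can therefore choose the dependence among the outputs without changing the accuracy of any one.

Yamamoto and Shibuya [1] turned this freedom into an optimization problem. They fix a randomized response for each attribute of one record and minimize the pure privacy level of the whole record. Their solution is a linear program with $2^k-1$ variables, together with a heuristic. Behind it lies a general question. Composition theorems give the cost of running $k$ mechanisms independently. What is the cost when they are run in the best possible way?

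We answer this question asymptotically for datasets with any number of records. Each per-attribute mechanism may be any purely differentially private function of the histogram of its attribute. The contributions are as follows, with $s^2=\sum_i\epsilon_i^2$.

1. **Rényi privacy (Theorem 1).** Erase the records one at a time and note how much information about the output is lost at each step. Average these losses with discount factor $1-1/\alpha$. The largest possible average is a lower bound for every coupling. For $\alpha\ge2$ and bounded attribute alphabets, some coupling attains it up to $o(\alpha s^2)$ once $\alpha^2s^2$ dominates a logarithm of the problem size. This range includes bounded overall privacy levels.

2. **Approximate privacy (Theorem 2).** Suppose that $\ln(1/\delta)$ is at least $s^2$ and dominates the same logarithm. The same erasure process then determines the best $\epsilon$, up to $o(s\sqrt{\ln(1/\delta)})$, among couplings close in total variation to independent perturbation. Among all couplings it determines $\epsilon$ within a factor of two, up to the same error.

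3. **A sharp composition bound (Theorem 3).** We maximize both formulas over all admissible mechanisms. For integer $\alpha\ge2$, the first is at most $\frac18(2\alpha-1)(1-1/\alpha)^{\alpha-1}s^2$. The second is at most $\frac12s\sqrt{\ln(1/\delta)}+s^2/8$. Counts with Laplace noise show that both leading constants are optimal.

Section II discusses earlier work, and Section III fixes the setting. Section IV states and proves the two characterizations. Section V evaluates them, and Section VI lists the limitations.

## II. Related Work

### A. Composition and Correlated Noise

Advanced composition [4], its optimal forms [5], [6], and Rényi accounting [3], [7] concern mechanisms that use fresh randomness at each step. They do not optimize the dependence among the outputs.

Besides [1], the closest work is that of Bun, Nelson and Stemmer [8]. They modify the $k$-fold binary randomized response on an event of small probability and obtain pure local privacy at the square-root rate. Ohrimenko, Wirth and Wu [9] adapt this idea to longitudinal data. Both papers treat one record and do not preserve the prescribed marginals exactly.

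In the central model, correlated additive noise appears in the $K$-norm mechanism [10] and its $\ell_\infty$ version [11]. Wei, Bienstock and Polychroniadou [12] prove a high-dimensional optimality theorem for Gaussian noise within the class of additive mechanisms. Our lower bounds do not assume additive noise, and in our couplings the dependence among the outputs varies with the records.

### B. Information Bounds and Envelopes of Densities

Differential privacy is known to bound mutual information [7], [19]. Cuff and Yu [13] use the conditional mutual information of one record as a definition of privacy, and this is the first term of our formula. Steinke and Ullman [11] obtain the dependence on $\delta$ by duplicating records and applying group privacy. We keep track of every intermediate step of that argument. Section V shows that duplication alone does not give the optimal constant in our formula.

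Pointwise envelopes of output densities were used by Borgs, Chayes, Smith and Zadik [14] to extend private mechanisms, and by Fitzsimons [15] for query release. Normalization costs a factor of two in both works, which we avoid by keeping the total mass close to one. We also use three known techniques: the redundancy–capacity minimax argument [18], Maurer's contraction step [16], and the martingale bound on maximum-likelihood integrals of Cesa-Bianchi and Lugosi [17].

## III. Preliminaries

### A. Differential Privacy

A dataset is a matrix $x\in\{1,\dots,a\}^{n\times k}$ with one row per individual. Its $i$-th column is $x[i]$. Two datasets are neighbors, written $x\sim x'$, if they differ in one row. We write $x\setminus S$ for $x$ with the rows in $S$ overwritten by $(1,\dots,1)$. A mechanism is a family of probability densities $M_x$ on a standard Borel space. Logarithms are natural.

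**Definition 1** ([2], [3]). A mechanism is $(\epsilon,\delta)$-differentially private if $\int(M_x-e^\epsilon M_{x'})_+\le\delta$ for all $x\sim x'$. When $\delta=0$ it is $\epsilon$-differentially private. Its *Rényi level* of order $\alpha>1$ is
$$\max_{x\sim x'}\ \frac1{\alpha-1}\ln\int M_x^{\alpha}M_{x'}^{1-\alpha}.$$

We use the following standard facts [3], [7]. If $|\ln(W/W')|\le\kappa$, the order-$\alpha$ divergence of $W$ from $W'$ is at most $\alpha\kappa^2/2$, and
$$\mathrm{KL}(W\|W')\le\kappa^2/2,\qquad\|W-W'\|_1\le\kappa.\tag{1}$$
Rényi divergences add over independent outputs. Running an additional $\epsilon'$-differentially private mechanism raises a Rényi level, or the $\epsilon$ of an $(\epsilon,\delta)$-guarantee, by at most $\epsilon'$.

### B. Couplings of Per-Attribute Mechanisms

For each attribute we are given an $\epsilon_i$-differentially private mechanism $W_i(\cdot\mid u)$ on columns $u\in\{1,\dots,a\}^n$. **Throughout, $W_i$ depends on $u$ only through its histogram.** This condition is vacuous for $n=1$. After discarding a null set, the densities are positive and
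$$|\ln W_i(y\mid u)-\ln W_i(y\mid u')|\le\epsilon_i\,d(u,u'),$$
where $d$ is half the $\ell_1$ distance between the histograms.

**Definition 2.** A mechanism $M$ with outputs $(Y_1,\dots,Y_k)$ is a *coupling* if $Y_i$ has density exactly $W_i(\cdot\mid x[i])$ for every $x$ and $i$. *Independent perturbation* is the coupling $P_x(y)=\prod_iW_i(y_i\mid x[i])$. A mechanism is *$\theta$-close* if $\mathrm{TV}(M_x,P_x)\le\theta$ for every $x$.

We fix $\theta\in(0,1]$ and put
$$s^2=\sum_i\epsilon_i^2>0,\qquad\ell=\ln(10nk/\theta).$$

Let $p=(p_1,\dots,p_k)$ be a list of distributions on columns. Draw $U^i\sim p_i$ and $Y_i\sim W_i(\cdot\mid U^i)$. The information lost by erasing the first $j$ records is
$$D_j(p)=\sum_{i=1}^kI(U^i_{\le j};Y_i\mid U^i_{>j}),\qquad D_0(p)=0.$$
Each summand has the variational form
$$I(U_{\le j};Y\mid U_{>j})=\min_Q\ \mathbb E\,\mathrm{KL}\big(W(\cdot\mid U)\,\|\,Q(\cdot\mid U_{>j})\big),\tag{2}$$
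where the conditional law of $Y$ attains the minimum. Hence $D_j$ is concave in $p$. It is also continuous, and (1) gives $0\le D_j\le j^2s^2/2$.

For a nonnegative weight vector $w$, define
$$\Phi(w)=\max_p\sum_jw_jD_j(p)=\sum_i\Phi_i(w),$$
where $\Phi_i(w)$ is the same maximum for attribute $i$ alone.

## IV. Methods

### A. Formulation in Terms of Lost Information

#### 1) Rényi Privacy

Let $\beta=1-1/\alpha$, and define
$$\boxed{\ \rho_\alpha=\max_{1\le m\le n}\ \max_p\ \frac{\sum_{j=1}^m\beta^{j-1}\big(D_j(p)-D_{j-1}(p)\big)}{\sum_{j=1}^m\beta^{j-1}}\ }\tag{3}$$
For one record, as in [1], this is the sum of the Shannon capacities of the $W_i$. For two records and $\alpha=2$, it is the larger of $\max_pD_1$ and $\max_p(D_1+D_2)/3$.

Write $N_m=\sum_{j=1}^m\beta^{j-1}$. Let $w^{(m)}$ be the probability vector with $w^{(m)}_j=(1-\beta)\beta^{j-1}$ for $1\le j<m$ and $w^{(m)}_m=\beta^{m-1}$. Summation by parts gives $\rho_\alpha=\max_m\Phi(w^{(m)})/N_m$.

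**Theorem 1.**

(i) For $\alpha>1$, every coupling has Rényi level at least $\rho_\alpha$.

(ii) For $\alpha\ge2$ and $\eta\in(0,1)$, some $\theta$-close coupling has Rényi level at most
$$\rho_\alpha+\eta\,\alpha s^2+Ks\sqrt\ell+\theta,$$
where $K$ depends only on $a$ and $\eta$.

Take $\theta=\min\{1,s\}$ and keep $a$ fixed. The two bounds then differ by $o(\alpha s^2)$ whenever $\alpha^2s^2/\ell\to\infty$. In particular, for $k$ copies of one mechanism with $n$ and $\alpha\ge2$ fixed, the optimal level divided by $k$ converges to the value of (3) for a single copy.

#### 2) Approximate Privacy

Let $L=\ln(1/\delta)$, and define
$$\boxed{\ \epsilon_\delta=\max_{1\le m\le n}\ \max_p\ \min\Big\{\frac{D_m(p)}m,\ \min_{1\le j<m}\frac{D_j(p)+L}j\Big\}\ }\tag{4}$$
Informally, a level $\epsilon$ is too small if the lost information $D_j$ overtakes the budget $\epsilon j$ without first falling more than $L$ behind it.

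**Theorem 2.** Suppose that $L\ge\max\{2\ell,s^2\}$.

(i) Every $\frac12$-close $(\epsilon,\delta)$-differentially private mechanism has $\epsilon\ge\epsilon_\delta-4s\sqrt\ell$.

(ii) Every $(\epsilon,\delta)$-differentially private coupling has $\epsilon\ge\epsilon_\delta/2-4s\sqrt\ell$.

(iii) For $\eta\in(0,1)$, some $\theta$-close coupling is $(\epsilon,\delta)$-differentially private with
$$\epsilon=\epsilon_\delta+\eta\,s\sqrt L+Ks\sqrt\ell+\theta,$$
where $K$ depends only on $a$ and $\eta$.

The proof uses the estimate
$$\epsilon_\delta\le s\sqrt L\qquad(L\ge s^2).\tag{5}$$
It follows from Theorem 3, whose proof does not use Theorems 1 and 2.

### B. Lower Bounds

Fix $p$. Let $X$ be a random dataset with independent columns $X[i]\sim p_i$, and let $Y\sim M_X$. Put $X^{(j)}=X\setminus\{1,\dots,j\}$. Both $X^{(j)}$ and $X^{(j+1)}$ are functions of the remaining rows $X_{>j}$.

*Proof of Theorem 1(i).* Let the coupling $M$ have Rényi level $\rho<\infty$, and put $J_j=I(X_{\le j};Y\mid X_{>j})$. The entropy of $X_{\le j}$ given $X_{>j}$ is a sum over the independent columns. Its entropy given $(X_{>j},Y)$ is at most the sum over $i$ of the entropies of $X[i]_{\le j}$ given $(X[i]_{>j},Y_i)$. Since $M$ is a coupling, it follows that $J_j\ge D_j(p)$.

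Let $e_j=\mathbb E\ln\big(M_X(Y)/M_{X^{(j)}}(Y)\big)$. Then $e_0=J_0=0$ and
$$e_j-J_j=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y\mid X_{>j})\,\|\,M_{X^{(j)}}\big)\ge0.$$
Condition on $X_{>j}$ and apply the inequality $\mathbb E_\nu g\le\mathrm{KL}(\nu\|\mu)+\ln\mathbb E_\mu e^g$ with $\mu=M_{X^{(j)}}$ and $g=(\alpha-1)\ln(M_{X^{(j)}}/M_{X^{(j+1)}})$. This gives
$$e_{j+1}-e_j\le\rho+\frac{e_j-J_j}{\alpha-1},$$
which also shows inductively that each $e_j$ is finite. Equivalently,
$$\beta e_{j+1}\le e_j+\beta\rho-(1-\beta)J_j.$$
Multiply by $\beta^{j-1}$, sum over $0\le j<m$, and use $e_m\ge J_m$. We obtain $\sum_jw^{(m)}_jJ_j\le\rho N_m$. Maximizing over $p$ and $m$ proves the claim. ∎

For Theorem 2, define
$$\Gamma_j(X,y)=\sum_i\ln\frac{W_i(y_i\mid X[i])}{\mathbb E\big[W_i(y_i\mid X[i])\mid X[i]_{>j}\big]}.$$
The $i$-th term has absolute value at most $j\epsilon_i$. Under any coupling, $\mathbb E\Gamma_j(X,Y)=D_j(p)$.

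For each fixed $y$ we have $\mathbb E[e^{\Gamma_j(X,y)}\mid X_{>j}]=1$. Thus, if a measure $\mu$ depends only on $X_{>j}$ and has mass at most $c$, Markov's inequality gives
$$\mathbb E\,\mu\{y:\Gamma_j(X,y)\ge t\}\le c\min\{1,e^{-t}\}.\tag{6}$$
For an $(\epsilon,\delta)$-differentially private $M$, the measure $\mu_j=(M_{X^{(j)}}-e^\epsilon M_{X^{(j+1)}})_+$ is of this kind with $c=\delta$. Iterating its definition gives
$$M_X\le e^{\epsilon m}M_{X^{(m)}}+\sum_{j=0}^{m-1}e^{\epsilon j}\mu_j\tag{7}$$
for every $m\le n$. In the next two proofs, $p$ and $m$ attain the maximum in (4).

*Proof of Theorem 2(i).* Suppose that $\epsilon<\epsilon_\delta-4s\sqrt\ell$. Put $t_j=D_j-2js\sqrt\ell$, and consider the event that $\Gamma_j\ge t_j$ for all $j\le m$.

Under independent perturbation, the terms of $\Gamma_j$ are independent. Hoeffding's inequality shows that the event fails with probability at most $ne^{-2\ell}\le0.01$. Under a $\frac12$-close mechanism it therefore has probability at least $0.49$. By (6) and (7),
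$$0.49\le e^{\epsilon m-t_m}+\sum_{j=0}^{m-1}\delta e^{\epsilon j}\min\{1,e^{-t_j}\}.$$
Each term on the right is at most $e^{-\ell}$:

- We have $\epsilon_\delta m\le D_m\le m^2s^2/2$, so $m\ge8\sqrt\ell/s$. The first term is at most $e^{-2ms\sqrt\ell}\le e^{-\ell}$.
- If $j\ge\sqrt\ell/(2s)$, then $D_j\ge\epsilon_\delta j-L$ bounds the term by $e^{-2js\sqrt\ell}\le e^{-\ell}$.
- If $j<\sqrt\ell/(2s)$, then (5) gives $\epsilon j\le L/2$, so the term is at most $e^{-L/2}\le e^{-\ell}$.

The right side is at most $2ne^{-\ell}\le0.2$, a contradiction. ∎

*Proof of Theorem 2(ii).* Suppose that $u=\epsilon_\delta/2-\epsilon>4s\sqrt\ell$, and let $j=\min\{m,\lceil2L/\epsilon_\delta\rceil\}$. By (4), $D_j\ge\epsilon_\delta j/2$. Together with $D_j\le j^2s^2/2$, this implies $js\ge1$.

By (5), $\delta e^{\epsilon(j-1)}\le e^{-2uL/\epsilon_\delta}\le e^{-\ell}$. Applying (6) and (7) with $j$ in place of $m$ gives
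$$\Pr[\Gamma_j\ge t]\le e^{\epsilon j-t}+je^{-\ell}.$$
Since $\Gamma_j\le js\sqrt k$, integration yields
$$D_j\le\epsilon j+1+j^2s\sqrt k\,e^{-\ell}\le\epsilon j+2js.$$
Hence $u\le2s$, a contradiction. ∎

### C. An Envelope of Independent Perturbation

The upper bounds use functions $T_x\ge P_x$ of mass barely above one. We need $T_x$ to remain large on outputs that are typical for a dataset $z$, even when $x$ is obtained from $z$ by changing rows chosen after seeing the output. A union bound over the changed rows would add $\ln n$ to the privacy level. The first lemma avoids this loss.

In this subsection $Y\sim P_x$ for the dataset $x$ under consideration. The symbols $\mathbb E'$ and $\Pr'$ denote conditioning on one arbitrary coordinate $Y_{i_0}$ taking an arbitrary value. Bounds stated with them hold for every such choice, and hence also unconditionally. This extra strength will give exact marginals.

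#### 1) Uniform Control over the Changed Rows

Fix $x$ and a partition of $\{1,\dots,H\}$ into blocks, where $H\le n$. For a permutation $\sigma$ of the rows, let $v_i(\sigma)$ be the concatenation of the histograms of $x[i]$ on the sets $\sigma(B)$, with $B$ ranging over the blocks.

**Lemma 1.** Suppose that measurable functions $q_i$ satisfy
$$|q_i(\sigma,y)|\le\Lambda H\epsilon_i,\qquad|q_i(\sigma,y)-q_i(\sigma',y)|\le\Lambda\epsilon_i\|v_i(\sigma)-v_i(\sigma')\|_2.$$
Put $q(\sigma)=\sum_iq_i(\sigma,Y_i)$, $F=\max_\sigma\big(q(\sigma)-\mathbb Eq(\sigma)\big)$ and $\chi=\Lambda Hs$.

(a) For $t\ge0$, we have $\mathbb E'e^{tF}\le\exp(6t\chi\sqrt\ell+t^2\chi^2/2)$. In particular, $\Pr'[F>8\chi\sqrt\ell]\le e^{-2\ell}$.

(b) If $\mathbb Ee^{q_i(\sigma,Y_i)}\le1$ for all $i$ and $\sigma$, then $\mathbb E'\max_\sigma e^{q(\sigma)}\le e^{6\chi\sqrt\ell}$.

*Proof.* Dropping the coordinate $i_0$ changes $F$ and each $q(\sigma)$ by at most $2\chi\le2\chi\sqrt\ell$. From now on, sums run over $i\ne i_0$. We first show that, for **any** joint law of these coordinates,
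$$\mathbb E\max_\sigma\sum_i\Big(q_i(\sigma,Y_i)-\mathbb E[q_i(\sigma,Y_i)\mid Y_{<i}]\Big)\le4\chi\sqrt{\ln n}.\tag{8}$$

We use the contraction step of [16]. If $|\psi(\sigma)-\psi(\sigma')|\le c\|v(\sigma)-v(\sigma')\|_2$ and $g$ is a vector of independent uniform signs, then for every function $f$,
$$\tfrac12\max(f+\psi)+\tfrac12\max(f-\psi)\le\mathbb E\max\big(f+\sqrt2c\langle g,v\rangle\big).$$
This follows by applying Khintchine's inequality $\|b\|_2\le\sqrt2\,\mathbb E|\langle g,b\rangle|$ to the difference of $v$ at the two maximizers on the left.

Treat the terms of (8) from the last to the first. At index $i$, condition on $Y_{<i}$ and on the signs already introduced, so that all other terms form a fixed function $f(\sigma)$. By Jensen's inequality, the expectation does not decrease if we replace the $i$-th term with $q_i(\sigma,Y_i)-q_i(\sigma,Y_i')$, where $Y_i'$ is a conditionally independent copy. This difference is symmetric in law. The contraction step therefore replaces it with $2\sqrt2\Lambda\epsilon_i\langle g_i,v_i(\sigma)\rangle$.

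After all replacements, we are left with $2\sqrt2\Lambda$ times
$$\mathbb E\max_\sigma\sum_B\sum_{j\in\sigma(B)}\sum_i\epsilon_i\,g_{i,B,x_{ji}}\le\sum_B|B|\ \mathbb E\max_{j\le n}\sum_i\epsilon_i\,g_{i,B,x_{ji}}\le Hs\sqrt{2\ln n}.$$
This proves (8).

For (a), apply (8) to the product law. Changing $Y_i$ changes the maximum by at most $2\Lambda H\epsilon_i$, so the bounded-differences inequality gives the bound on $\mathbb E'e^{tF}$. Taking $t=2\sqrt\ell/\chi$ gives the tail bound.

For (b), we follow [17]. Let $C=\mathbb E\max_\sigma e^{q(\sigma)}$, and let $\nu$ have density $\max_\sigma e^{q(\sigma)}/C$ relative to the product law. Factor this density as $\prod_i\nu_i(y_i\mid y_{<i})$, where $\nu_i$ is a conditional density relative to $W_i(\cdot\mid x[i])$. At every point,
$$\ln C=\max_\sigma\sum_i(q_i-\ln\nu_i).$$
Jensen's inequality and the hypothesis give $\mathbb E_\nu[q_i-\ln\nu_i\mid Y_{<i}]\le0$. Subtract these conditional means and take the expectation under $\nu$. The centered terms involving $\ln\nu_i$ do not depend on $\sigma$ and have mean zero. Thus (8) gives $\ln C\le4\chi\sqrt\ell$. ∎

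#### 2) Construction of the Envelope

**Lemma 2.** Let $1\le H\le n$ and $R\ge1$ be integers. Let $\mathcal W$ be a set of at most $n$ nonnegative vectors $(w_1,\dots,w_H)$, each with sum at most one. Put
$$\zeta=2ne^{-2\ell},\qquad\tau=8s\sqrt{a\ell},\qquad\Delta_0=\frac{4H^2s^2}R+112\,a^{3/2}R^{5/2}Hs\sqrt\ell+3\ell.$$
There are functions $T_x\ge P_x$ and sets $\mathcal G_x$ of outputs such that
$$\mathbb E'[T_x(Y)/P_x(Y)]\le1+\zeta,\qquad\Pr{}'[Y\in\mathcal G_x]\ge1-\zeta,\tag{9}$$
and the following holds. For every dataset $z$, every $y\in\mathcal G_z$ and every permutation $\sigma$, the numbers
$$\iota_j=\max\Big\{\ln\frac{P_z(y)}{T_x(y)}:\ x\text{ agrees with }z\text{ outside rows }\sigma(1),\dots,\sigma(j)\Big\}$$
satisfy
$$\iota_j\le j^2s^2/2+2\tau j\qquad(0\le j\le n),\tag{10}$$
$$\sum_{j=1}^Hw_j\iota_j\le\Phi(w)+\Delta_0\qquad(w\in\mathcal W).\tag{11}$$

*Proof.* **Step 1: a coarse envelope.** Define
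$$T_x^0=\max_{S\subseteq\{1,\dots,n\}}e^{-\tau|S|}P_{x\setminus S}\ \ge P_x.$$
Fix $1\le m\le n$. Apply Lemma 1 with the single block $\{1,\dots,m\}$, with $\Lambda=\sqrt a$, and with
$$q_i(\sigma,y)=\ln\frac{W_i(y\mid(x\setminus S)[i])}{W_i(y\mid x[i])},\qquad S=\{\sigma(1),\dots,\sigma(m)\}.$$
Here $\tau m=8\chi\sqrt\ell$, and $-m^2s^2/2\le\mathbb Eq(\sigma)\le0$ by (1). We claim that
$$\mathbb E'\big(e^{\max_\sigma q(\sigma)-\tau m}-1\big)_+\le e^{-2\ell}.$$
If $t=2\sqrt\ell/\chi\ge1$, this follows from $(e^u-1)_+\le e^{tu}$, the inequality $\max_\sigma q(\sigma)\le F$, and part (a). Otherwise $\chi>2\sqrt\ell$, and part (b) bounds the expectation by $e^{-2\chi\sqrt\ell}\le e^{-2\ell}$. Summing over $m$ gives $\mathbb E'[T_x^0/P_x]\le1+ne^{-2\ell}$.

Next apply part (a) to $-q$ at the dataset $z$. Outside an event of conditional probability at most $ne^{-2\ell}$, every set $S$ satisfies
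$$\ln(P_z/P_{z\setminus S})\le|S|^2s^2/2+\tau|S|.$$
If $x$ agrees with $z$ outside $S$, then $x\setminus S=z\setminus S$. This proves (10) for any $T_x\ge T_x^0$.

**Step 2: optimal predictors for one attribute.** Fix $w\in\mathcal W$, an attribute $i$, and a histogram $h$ for the last $n-H$ entries of a column. There are densities $Q_{ij}(\cdot\mid u_{>j},h)$, each a mixture of the densities $W_i(\cdot\mid u',h)$ with $u'\in\{1,\dots,a\}^H$, such that
$$\sum_jw_j\,\mathrm{KL}\big(W_i(\cdot\mid u,h)\,\|\,Q_{ij}(\cdot\mid u_{>j},h)\big)\le\Phi_i(w)\quad\text{for all }u\in\{1,\dots,a\}^H.\tag{12}$$
To see this, average the left side over a prior on $u$. The result is linear in the prior, and it is convex and continuous in the mixture weights. For each prior, its minimum is at most $\Phi_i(w)$ by (2). The minimax theorem gives (12).

**Step 3: making the predictors Lipschitz.** Let $b=\lfloor H/R\rfloor+1$ and $\omega=\lfloor H/(aR^2)\rfloor+1$. Partition $\{1,\dots,H\}$ into the possibly empty blocks
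$$B_r=\{rb,\dots,(r+1)b-1\}\cap\{1,\dots,H\},\qquad0\le r<R.$$

Let $\xi$ be uniform on $\{0,\dots,\omega-1\}$. Given $\xi$, call two histograms equivalent if they have the same total and the same vector $(\lfloor(h_c+\xi)/\omega\rfloor)_{c\le a}$. Round each histogram to a fixed representative of its class. Rounding moves a histogram by at most $a(\omega-1)\le H/R^2$ in $\ell_1$. Two histograms $h,h'$ with the same total are rounded differently with probability at most $\|h-h'\|_1/\omega$.

Given $x$, $\sigma$ and $i$, round the histograms of $x[i]$ on $\sigma(B_1),\dots,\sigma(B_{R-1})$. Write each as a sorted list, concatenate the lists, and append $b-1$ ones. Call the result $\hat u\in\{1,\dots,a\}^H$. Let $\hat h$ be the rounded histogram of $x[i]$ on rows $\sigma(H+1),\dots,\sigma(n)$. This virtual column has two properties.

- It satisfies $d\big((\hat u,\hat h),x[i]\big)\le(b-1)+H/(2R)\le2H/R$.
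- The pair $(\hat u_{>j},\hat h)$ does not depend on rows $\sigma(1),\dots,\sigma(j)$. Indeed, dropping $B_0$ shifts positions by $b-1$, and every block containing a position at least $j+b$ begins after position $j$.

Define
$$q^x_{ij}(\sigma,y)=\mathbb E_\xi\ln\frac{Q_{ij}(y\mid\hat u_{>j},\hat h)}{W_i(y\mid x[i])}.$$
The logarithm has absolute value at most $2H\epsilon_i$, because every column in the mixture is within distance $2H$ of $x[i]$.

The histogram on the last $n-H$ rows equals the full histogram minus the block histograms. So the roundings for $\sigma$ and $\sigma'$ differ with probability at most $2\|v_i(\sigma)-v_i(\sigma')\|_1/\omega$. Since $v_i$ has at most $aR$ coordinates and $\omega>H/(aR^2)$, Lemma 1 applies with
$$\Lambda=8a^{3/2}R^{5/2},\qquad\chi=\Lambda Hs.$$
The hypothesis of part (b) holds by Jensen's inequality.

**Step 4: the full envelope.** For each $w\in\mathcal W$ and $1\le j\le H$, let
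$$C^w_{x,j}(y)=P_x(y)\max_\sigma\exp\sum_iq^x_{ij}(\sigma,y_i).$$
Set
$$T_x=T_x^0+e^{-3\ell-6\chi\sqrt\ell}\sum_{w\in\mathcal W}\sum_{j=1}^HC^w_{x,j}.$$
By Lemma 1(b), the new terms add at most $nHe^{-3\ell}\le ne^{-2\ell}$ to $\mathbb E'[T_x/P_x]$. This proves the first part of (9).

If $x$ agrees with $z$ outside $\sigma(1),\dots,\sigma(j)$, the two datasets give the same $(\hat u_{>j},\hat h)$. Hence
$$\iota_j\le-\sum_iq^z_{ij}(\sigma,y_i)+3\ell+6\chi\sqrt\ell.\tag{13}$$

To bound the mean of the sum, write $W=W_i(\cdot\mid z[i])$, $\hat W=W_i(\cdot\mid\hat u,\hat h)$ and $Q=Q_{ij}(\cdot\mid\hat u_{>j},\hat h)$. We have $|\ln(W/\hat W)|\le2H\epsilon_i/R$ and $|\ln(\hat W/Q)|\le H\epsilon_i$. By (1),
$$\mathrm{KL}(W\|Q)-\mathrm{KL}(\hat W\|Q)=\mathrm{KL}(W\|\hat W)+\int(W-\hat W)\ln\frac{\hat W}Q\le\frac{4H^2\epsilon_i^2}R.$$
Together with (12), this shows that $-\sum_{i,j}w_jq^z_{ij}(\sigma,Y_i)$ has mean at most $\Phi(w)+4H^2s^2/R$ under $P_z$, for every $\sigma$.

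Apply Lemma 1(a) to the functions $-\sum_jw_jq^z_{ij}$. Outside an event of conditional probability at most $e^{-2\ell}$, the sum exceeds its mean by at most $8\chi\sqrt\ell$ for all $\sigma$ simultaneously. With (13), this gives (11). Finally, let $\mathcal G_z$ be the complement of the exceptional events of Steps 1 and 4, taken over all $w\in\mathcal W$. ∎

### D. The Coupling

#### 1) Optimal Stopping and Repair of the Marginals

For a target level $\rho\ge0$ or $\epsilon\ge0$, define
$$G(u,t)=\begin{cases}\beta(u+\rho)+(1-\beta)t&\text{for Rényi privacy},\\ \max\{u+\epsilon,\ t-L-1\}&\text{for }(\epsilon,\delta)\text{-privacy}.\end{cases}$$
Fix an output $y$. The value of a walk $x_0\sim x_1\sim\dots\sim x_m$ is defined recursively by
$$V(x_m)=\ln T_{x_m}(y),\qquad V(x_0,\dots,x_m)=G\big(V(x_1,\dots,x_m),\ln T_{x_0}(y)\big).$$
Let $f_x(y)$ be the infimum of $V$ over all finite walks starting at $x$, including the walk of length zero.

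The function $G$ is continuous and nondecreasing, and $G(t,t)\ge t$. Therefore $f_x$ is finite and measurable, and
$$f_x\le\ln T_x,\qquad f_x\le G(f_{x'},\ln T_x)\quad(x\sim x').\tag{14}$$

> **Algorithm 1.** Coupling of $W_1,\dots,W_k$ on input $x$.
>
> 1. Let $Z_x=\int e^{f_x}$, and draw $Y$ from $M'_x=e^{f_x}/Z_x$.
> 2. Draw an attribute $i$ uniformly at random. Let $M'_{x,i}$ be the $i$-th marginal of $M'_x$.
> 3. Replace $Y_i$ with a fresh sample from $kW_i(\cdot\mid x[i])-(k-1)M'_{x,i}$, and return $Y$.

**Lemma 3.** Suppose that
$$f_z(y)\ge\ln P_z(y)\qquad\text{for all }z\text{ and all }y\in\mathcal G_z.\tag{15}$$
Then Algorithm 1 is a well-defined $\theta$-close coupling. In the first case of $G$, with $\alpha\ge2$, its Rényi level is at most $\rho+s+\theta$. In the second case it is $(\epsilon+s+\theta,\delta)$-differentially private.

*Proof.* Note that $\zeta\le\theta/(50k)$. By (9), (14) and (15), $\mathbb E'[e^{f_x}/P_x]$ lies in $[1-\zeta,1+\zeta]$. Hence $Z_x$ lies in the same interval, and $M'_{x,i}$ is within a factor $1\pm3\zeta$ of $W_i(\cdot\mid x[i])$ at every point.

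The function in line 3 is therefore a probability density within a factor $1\pm3k\zeta$ of $W_i(\cdot\mid x[i])$. It is used for coordinate $i$ with probability $1/k$, so the final marginal is exactly $W_i(\cdot\mid x[i])$. The index and the fresh sample together are $(s+\theta/2)$-differentially private, since $\epsilon_i\le s$.

On $\mathcal G_x$ we have $M'_x\ge P_x/(1+\zeta)$, so $\mathrm{TV}(M'_x,P_x)\le2\zeta$. Lines 2 and 3 applied to a sample from $P_x$ would move its law by at most $3k\zeta$. Thus the output is $\theta$-close.

It remains to bound the privacy of line 1. In the first case, (14) gives
$$e^{\alpha f_x-(\alpha-1)f_{x'}}\le e^{(\alpha-1)\rho}\,T_x.$$
After integration, the Rényi level of $M'$ is at most $\rho+\frac\alpha{\alpha-1}\ln\frac{1+\zeta}{1-\zeta}\le\rho+6\zeta$.

In the second case, (14) gives $e^{f_x}\le e^\epsilon e^{f_{x'}}+(\delta/e)T_x$. Hence $M'$ is $(\epsilon+3\zeta,\delta)$-differentially private. Composition with the fresh sample completes the proof. ∎

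#### 2) Verification of the Target Levels

To check (15), fix $z$, an output $y\in\mathcal G_z$, and a walk $z=x_0\sim\dots\sim x_m$ with $m\ge1$. Let $\sigma$ list the rows in the order in which the walk first changes them, followed by the other rows. Then
$$\ln T_{x_j}(y)\ge\ln P_z(y)-\iota_{\min\{j,n\}},\qquad\iota_0\le0.\tag{16}$$
Below, $K$ and $K'$ depend only on $a$ and $\eta$.

*Proof of Theorem 1(ii).* If $\alpha s<\sqrt\ell$, independent perturbation already has level at most $\alpha s^2/2\le s\sqrt\ell$. So assume that $\alpha s\ge\sqrt\ell$.

Let $\gamma=\eta/38$. Apply Lemma 2 with $H=\min\{n,\lceil\alpha/\gamma^2\rceil\}$ and $R=\lceil\gamma^{-6}\rceil$. Take $\mathcal W$ to consist of the restrictions of $w^{(1)},\dots,w^{(n)}$ to $\{1,\dots,H\}$, padded with zeros where needed. Since $\ell\le\alpha s\sqrt\ell$,
$$\Delta_0\le16\gamma^2\alpha^2s^2+K'\alpha s\sqrt\ell.$$

Expanding the recursion for $V$ and using (16) gives
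$$V(x_0,\dots,x_m)-\ln P_z(y)\ge\beta\Big(\rho N_m-\sum_{j=1}^mw_j^{(m)}\iota_{\min\{j,n\}}\Big).$$
For $m>n$, the sum equals the sum for $m=n$, while $N_m\ge N_n$. It therefore suffices to prove $\sum_jw^{(m)}_j\iota_j\le\rho N_m$ for $m\le n$. Note that $N_m=\alpha(1-\beta^m)\ge\min\{m,\alpha\}/2$.

If $m\le\gamma\alpha$, then (10) bounds the sum by $N_m(\gamma\alpha s^2+4\tau)$.

Now let $m>\gamma\alpha$. By (11) and $D_j\ge0$, the terms with $j\le H$ contribute at most $\rho_\alpha N_m+\Delta_0$. For the other terms, observe that $w^{(m)}$ is the law of $\min\{J,m\}$, where $J$ is geometric with $\mathbb EJ=\alpha$ and $\mathbb EJ^3\le6\alpha^3$. Such terms exist only if $H\ge\alpha/\gamma^2$. By (10), they contribute at most
$$\frac{s^2\,\mathbb EJ^3}{2H}+2\tau\alpha\le3\gamma^2\alpha^2s^2+2\tau\alpha.$$
Since $N_m\ge\gamma\alpha/2$, the whole sum is at most $N_m(\rho_\alpha+38\gamma\alpha s^2+Ks\sqrt\ell)$.

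Thus (15) holds with $\rho=\rho_\alpha+\eta\alpha s^2+Ks\sqrt\ell$. Lemma 3 finishes the proof after $K$ is increased by one. ∎

*Proof of Theorem 2(iii).* Let $m_0=\sqrt L/s\ge1$ and $\gamma=\eta/17$. Put $H=\min\{n,\lceil m_0/\gamma\rceil\}$ and $R=\lceil\gamma^{-4}\rceil$. For $m\le H$, define
$$\mathcal J_m=\{m\}\cup\{1\le j<m:\epsilon_\delta j\ge L\},\qquad b_{m,j}=\epsilon_\delta j-L\,\mathbf 1[j<m].$$
By (4) and $D_j\ge0$, for every $p$ some $j\in\mathcal J_m$ satisfies $D_j(p)\le b_{m,j}$. The functions $D_j$ are concave. The minimax theorem therefore gives one probability vector $w$ on $\mathcal J_m$ with $\Phi(w)\le\sum_jw_jb_{m,j}$.

Apply Lemma 2 to these $H$ vectors. By (11),
$$\text{for each }m\le H\text{, some }j\in\mathcal J_m\text{ satisfies }\iota_j\le b_{m,j}+\Delta_0.\tag{17}$$
Here $\Delta_0+1\le16\gamma^2L+K'\sqrt{L\ell}$. Choose $\epsilon=\epsilon_\delta+\Delta$, where
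$$\Delta=\gamma s\sqrt L+2\tau+\frac{\Delta_0+1}{\gamma m_0}\le\eta s\sqrt L+Ks\sqrt\ell.$$

By (16), the quantity $V(x_0,\dots,x_m)-\ln P_z(y)$ is at least
$$\max\Big\{\epsilon m-\iota_m,\ \max_{1\le j<m}(\epsilon j-L-1-\iota_j)\Big\}\tag{18}$$
when $m\le n$. For $m>n$ it is at least the value of (18) at $m=n$. We show that (18) is nonnegative.

- If $m\le\gamma m_0$, then (10) gives $\iota_m\le\Delta m\le\epsilon m$.
- If $\gamma m_0<m\le H$, take $j$ from (17). Either $j=m$, or $j\ge L/\epsilon_\delta\ge m_0$ by (5). In both cases $\Delta j\ge\Delta_0+1$, so the $j$-th entry of (18) is nonnegative.
- If $H<m\le n$, apply (17) with $H$ in place of $m$. If the resulting $j$ is less than $H$, argue as in the previous case. If $j=H$, then $\epsilon H-\iota_H\ge\Delta H-\Delta_0\ge L+1$, because $H\ge m_0/\gamma$.

This proves (15), and Lemma 3 applies. ∎

## V. Analysis Examples and Discussion

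### A. Privacy Level for the Entire Dataset

We now bound both formulas using only the numbers $\epsilon_i$. For an integer $\alpha\ge2$, let
$$c_\alpha=\frac{2\alpha-1}8\Big(1-\frac1\alpha\Big)^{\alpha-1}.$$

**Theorem 3.** For all mechanisms as in Section III-B, all integers $\alpha\ge2$ and all $\delta\in(0,1)$,
$$\rho_\alpha\le c_\alpha s^2,\qquad\epsilon_\delta\le\tfrac12s\sqrt L+\tfrac18s^2.$$
Suppose further that the attributes are binary and that each $W_i$ adds Laplace noise of scale $1/\epsilon_0$ to a count. Then:

(a) $\rho_\alpha=(1+o(1))c_\alpha s^2$ if $\alpha\epsilon_0\to0$ and $n/\alpha\to\infty$.

(b) $\epsilon_\delta=(\frac12+o(1))s\sqrt L$ if $L/s^2\to\infty$, $L/k\to0$ and $ns/\sqrt L\to\infty$.

*Proof of the upper bounds.* Consider one attribute, and put $\mu_i=\epsilon_i/2$. Let $\phi_0(y\mid u)=\ln W_i(y\mid u)$. Define $\phi_{j+1}(y\mid u_{>j+1})$ as the midpoint of the maximum and the minimum of $\phi_j(y\mid u_{>j})$ over $u_{j+1}$. By induction, changing one entry of the column changes $\phi_j$ by at most $\epsilon_i$. Hence $|\phi_j-\phi_{j+1}|\le\mu_i$.

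Let $Q_j$ be the density proportional to $e^{\phi_j}$, and let $\psi_j=\ln(Q_j/Q_{j+1})$. Both depend on the column only through $u_{>j}$. The values of $\psi_j$ lie in an interval of length $2\mu_i$.

The function $\kappa_j(r)=\ln\mathbb E_{Q_j}e^{r\psi_j}$ vanishes at $r=0$ and $r=-1$, and $\kappa_j''\le\mu_i^2$. Therefore
$$\kappa_j(r)\le\mu_i^2\,r(r+1)/2\quad(r\ge0),\qquad\mathbb E_{Q_j}\psi_j\le\mu_i^2/2.$$
Pinsker's inequality and the triangle inequality give $\mathrm{TV}(Q_0,Q_j)\le j\mu_i/2$. Thus $\mathbb E_{Q_0}\psi_j\le\mu_i^2(j+\frac12)$.

Let $\lambda_j$ be $\mathbb E_{Q_0}\psi_j$, averaged over $u\sim p_i$ and summed over the attributes. Put $\mu^2=s^2/4$. Using the predictor $Q_je^{r\psi_j-\kappa_j(r)}$ in (2), we obtain for $j<n$ and $r\ge0$
$$\lambda_j\le\mu^2\big(j+\tfrac12\big),\qquad D_j\le\sum_{t<j}\lambda_t-r\lambda_j+\frac{\mu^2r(r+1)}2.\tag{19}$$
The predictor $Q_m$ also gives $D_m\le\sum_{t<m}\lambda_t$ for every $m\le n$.

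*Rényi bound.* Put $A=\alpha-1$, and use $r_j=\min\{j,A\}$ in (19). Since $w^{(m)}_j=\beta^j/A$ for $1\le j<m$,
$$\sum_jw^{(m)}_jD_j\le\sum_{j=0}^{m-1}\beta^j\Big[\Big(1-\frac{r_j}A\Big)\lambda_j+\frac{\mu^2r_j(r_j+1)}{2A}\Big]\le\mu^2\sum_{j=0}^{m-1}\beta^jg_j,$$
where $g_j=r_j+\frac12-r_j^2/(2A)$. The sequence $g_j$ is nondecreasing, so
$$\rho_\alpha\le\mu^2(1-\beta)\sum_{j\ge0}\beta^jg_j.$$
For $j<A$ we have
$$(1-\beta)\beta^jg_j=\frac{\beta^{j+1}(j+1)^2-\beta^jj^2}{2A},$$
and these terms sum to $\beta^AA/2$. The terms with $j\ge A$ sum to $\beta^A(A+1)/2$. Hence $\rho_\alpha\le\mu^2\beta^A(A+\frac12)=c_\alpha s^2$.

*Bound on $\epsilon_\delta$.* Let $p$ and $m$ attain (4), and write $\epsilon_\delta=\mu^2(r+\frac12)$. We may assume that $r>0$. Since $\sum_{t<m}\lambda_t\ge D_m\ge\epsilon_\delta m$, there is a first $j<m$ with $\lambda_j\ge\epsilon_\delta$. By (19), $j\ge r$ and
$$\sum_{t<j}\lambda_t\le\epsilon_\delta j-\mu^2\sum_{0\le t<r}(r-t)\le\epsilon_\delta j-\frac{\mu^2r(r+1)}2.$$
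Applying (19) again gives $D_j\le\epsilon_\delta j-r\epsilon_\delta$. On the other hand, $D_j\ge\epsilon_\delta j-L$ by (4). Hence $\mu^2r^2\le r\epsilon_\delta\le L$, and $\epsilon_\delta\le\mu\sqrt L+\mu^2/2$. ∎

### B. Counts with Laplace Noise

*Proof of Theorem 3(a) and (b).* Let a random count $C$ range over an interval of length at most $m$, where $m\epsilon_0\le1$. Let $Y$ be $C$ plus Laplace noise. We first show that
$$I(C;Y)\ge(1-O(m\epsilon_0))\,\epsilon_0^2\,\mathrm{Var}(C)/2.\tag{20}$$
Write $W_C$ for the conditional density of $Y$ and $\bar W$ for its mixture. All density ratios lie within $e^{\pm m\epsilon_0}$, so
$$\mathrm{KL}(W_C\|\bar W)\ge2(1-O(m\epsilon_0))\big\|\sqrt{W_C}-\sqrt{\bar W}\big\|_2^2.$$
For an independent copy $C'$ of $C$,
$$2\,\mathbb E\big\|\sqrt{W_C}-\sqrt{\bar W}\big\|_2^2\ge\mathbb E\big\|\sqrt{W_C}-\sqrt{W_{C'}}\big\|_2^2.$$
The last squared norm equals $2-2(1+t)e^{-t}=t^2(1-O(t))$, where $t=\epsilon_0|C-C'|/2$. This proves (20).

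Fix integers $1\le r<m\le n$. We encode the first $m$ entries of a column by signs $\xi_j$ and keep the other entries constant. Choose $\xi_m$ uniformly. For $j=m-1,\dots,r+1$, choose $\xi_j$ with
$$\mathbb E[\xi_j\mid\xi_{>j}]=\frac r{r+1}\,\xi_{j+1}.$$
Finally, set $\xi_1=\dots=\xi_r=\xi_{r+1}$.

By induction, $\mathbb E[\xi_1+\dots+\xi_j\mid\xi_{>j}]=r\xi_{j+1}$ for $r\le j<m$. For $r<j<m$, revealing $\xi_j$ after $\xi_{>j}$ therefore changes the conditional mean of the total by $(r+1)\xi_j-r\xi_{j+1}$. This increment has variance $2r+1$. For $j=m$ the variance is $(r+1)^2\ge2r+1$.

The count is half the total plus a constant. Use this prior for every attribute, and apply (20) conditionally on $\xi_{>j}$. We obtain
$$D_j\ge\lambda\,(j-r)_+\quad(j\le m),\qquad\lambda=(1-O(m\epsilon_0))\frac{(2r+1)s^2}8.$$

For (a), take $r=\alpha-1$ and choose $m\le n$ with $m/\alpha\to\infty$ and $m\epsilon_0\to0$. Then
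$$\rho_\alpha\ge\frac\lambda{N_m}\sum_{t=r}^{m-1}\beta^t=(1-o(1))\lambda\beta^r=(1-o(1))c_\alpha s^2.$$

For (b), take $r=\lfloor2\sqrt L/s\rfloor$ and choose $m\le n$ with $m/r\to\infty$ and $m\epsilon_0\to0$. Then (4) gives
$$\epsilon_\delta\ge\min\{\lambda(1-r/m),\ L/r\}=(\tfrac12-o(1))s\sqrt L.\qquad∎$$

Table I compares the optimal coupling with independent Laplace noise, whose Rényi level is computed in [3]. It applies under the conditions of (a) together with $\alpha^2s^2/\ell\to\infty$, where $\theta=\min\{1,s\}$. For example, all these conditions hold for $n=k$, $\alpha=\lceil\sqrt k\rceil$ and $\epsilon_0=k^{-3/4}$. In that case the level tends to $1/2$ for independent noise and to $1/(4e)$ for the best coupling.

**Table I.** Asymptotic Rényi level, in units of $k\epsilon_0^2$, for $k$ counts with exactly Laplace marginals.

| Order $\alpha$ | 2 | 3 | 4 | large |
|---|---|---|---|---|
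| Independent perturbation | $1$ | $3/2$ | $2$ | $\alpha/2$ |
| Optimal coupling | $3/16$ | $5/18$ | $189/512$ | $\alpha/(4e)$ |

The gradually changing rows of the prior matter. Suppose instead that the first $m$ rows are copies of one random row, as in the usual group-privacy argument. Then $D_j=0$ for $j<m$, and $D_m\le m^2s^2/8$ by the estimates above. For $\alpha=2$, such priors give at most
$$\max_m\frac{m^2s^2}{8(2^m-1)}=\frac{s^2}6$$
in (3), which is less than $3s^2/16$.

## VI. Conclusion

We determined how private a joint release can be when the distribution of each attribute's output is prescribed. For purely private mechanisms of single-attribute histograms, the optimal Rényi level of order $\alpha\ge2$ is the discounted information (3), up to the error in Theorem 1. The coupling that attains it keeps every marginal exactly and is close in total variation to independent perturbation. The same construction yields (4) for approximate privacy, and the two formulas lead to sharp composition constants.

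Three limitations remain. First, Algorithm 1 optimizes over all datasets, and we do not know an efficient sampler. Second, the upper bounds assume dependence on histograms, and the error term of Theorem 1 gives no information in the pure-privacy limit $\alpha=\infty$. Third, for $(\epsilon,\delta)$-privacy a factor of two remains for couplings that are far from independent perturbation. It would also be useful to treat mechanisms that read overlapping sets of attributes.
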